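# On the linear relaxation of the $p$-median problem with packing constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baïou and Barahona determined the directed graphs for which the natural linear relaxation of the $p$-median problem is integral for every $p$. We extend their theorem to the relaxation with arbitrary additional set packing constraints on the assignment variables. Equivalently, we characterize the 0–1 matrices $M$ with no zero column such that $\{x\ge 0: Mx\le \mathbf 1,\ \mathbf 1^Tx=k\}$ is integral for every integer $k$. These matrices can be recognized in polynomial time. For them, the polytopes have the integer decomposition property, and the system is totally dual integral whenever $k$ is a nonnegative integer below the fractional packing number.

*Keywords:* $p$-median problem; Set packing; Quasi-line graph; Odd hole

## 1. Introduction

In the $p$-median problem one opens $p$ centers among the nodes of a simple directed graph $G=(V,A)$ and assigns every other node to a center along an arc, at minimum total cost. The problem is NP-hard, and many methods for it start from a linear relaxation that goes back to ReVelle and Swain [2]. Let $\delta^+(u)$ and $\delta^-(u)$ be the sets of arcs leaving and entering $u$, and write $x(F)=\sum_{a\in F}x(a)$. The relaxation is the polytope $P_p(G)$ given by

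$$y(V)=p, \tag{1}$$

$$x(\delta^+(u))+y(u)=1\quad \forall u\in V, \tag{2}$$

$$x(u,v)\le y(v)\quad \forall (u,v)\in A, \tag{3}$$

$$x\ge 0,\quad y\ge 0. \tag{4}$$

Many further requirements take the form

$$x(F)\le 1\quad \forall F\in\mathcal F, \tag{5}$$

where $\mathcal F$ is a family of arc sets. Such constraints can say that two assignments are incompatible, that a center serves at most one other node, or that one of two given nodes must be a center. Clique cutting planes also have this form. We ask when (1)–(5) defines an integral polytope for every integer $p$. The empty polytope counts as integral.

For $\mathcal F=\emptyset$ the answer is the main theorem of Baïou and Barahona [1]. Let $C$ be a simple cycle of $G$, whose arcs may be traversed in either direction. Let $\hat C$, $\tilde C$ and $\dot C$ be the sets of its nodes that are the tail of zero, one and two of its arcs, respectively. The cycle is *$g$-odd* if $|\hat C|+|\tilde C|$ is odd. It is a *$Y$-cycle* if each node of $\hat C$ is the tail of an arc of $G$ whose head is not in $\dot C$. The first condition below restates in words the exclusion of the four subgraphs listed in [1].

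**Theorem 1** ([1, Theorem 2]). *The polytope $P_p(G)$ is integral for every integer $p$ if and only if*

- **(C1)** *each node that is not a sink has at most two in-neighbors, and if it has two, then each of its out-neighbors other than these two is a sink; and*
- **(C2)** *each $g$-odd $Y$-cycle contains an endnode of every arc.*

This theorem was preceded by results on $Y$-free graphs [3, 4]. Related papers treat the intersection property for a prize-collecting model [5], the odd directed cycle inequalities on oriented graphs [6], and total dual integrality without equation (1) [7]. Avella and Sassano [8] viewed the $p$-median problem as a stable set problem with fixed cardinality, and we adopt their point of view.

For general packing systems we know of two sufficient conditions for integrality at every cardinality. One is that the constraints are the clique inequalities of a claw-free perfect graph; this follows from the intersection property studied by Calvillo [9]. The other is that the matrix has the circular ones property; see Bartholdi, Orlin and Ratliff [10] and Eisenbrand et al. [11]. Shepherd [12] studied the different question of when a single cardinality inequality yields the whole integer hull. We know of no earlier characterization for arbitrary packing systems.

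**Main contributions.** Let $E$ be a nonempty finite set and $\mathcal R$ a family of subsets of $E$, called *rows*, whose union is $E$. Let $Q_k=Q_k(\mathcal R)$ be the polytope in $\mathbb R^E$ defined by

$$x\ge 0,\qquad x(R)\le 1\quad\forall R\in\mathcal R,\qquad x(E)=k. \tag{6}$$

Let $\mathcal R(G)$ consist of the sets $\delta^+(v)$ for $v\in V$ and the sets $\{(u,v)\}\cup\delta^+(v)$ for $(u,v)\in A$. Eliminating $y$ by means of (2) turns (1)–(5) into (6), with

$$E=A,\qquad \mathcal R=\mathcal R(G)\cup\mathcal F,\qquad k=|V|-p.$$

Conversely, every system (6) arises in this way up to redundant rows: take for $G$ a set of node-disjoint arcs. We therefore work with (6).

The *conflict graph* $\Gamma$ has node set $E$, and two nodes are adjacent when some row contains both. The integer points of $Q_k$ are the incidence vectors of the stable sets of $\Gamma$ of size $k$. A *claw* is an induced $K_{1,3}$. An *odd hole* is an induced odd cycle of length at least five, and an *odd antihole* is an induced complement of such a cycle.

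**Definition 2.** For a clique $K$ of $\Gamma$, let $B(K)$ be the bipartite graph on $E$ in which $u\in K$ and $v\notin K$ are joined when they are nonadjacent in $\Gamma$. The clique $K$ is *essential* if $B(K)$ is connected.

**Theorem 3.** *The polytope $Q_k(\mathcal R)$ is integral for every integer $k$ if and only if*

- **(D1)** *$\Gamma$ has no claw, and no odd antihole together with a further node adjacent to all of its nodes;*
- **(D2)** *$\Gamma$ has no odd hole or odd antihole together with a further node adjacent to none of its nodes; and*
- **(D3)** *$x(K)\le 1$ for every clique $K$ of $\Gamma$ and every $x\in Q_2(\mathcal R)$.*

*If $\Gamma$ has a stable set of size three, then* (D3) *may be replaced by*

- **(D3′)** *every essential clique is a row.*

Condition (D3) is automatic when every maximal clique is a row. In that case the characterization is by forbidden induced subgraphs alone. The recognition result of [1] also extends.

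**Theorem 4.** *One can decide in time polynomial in $|E|+|\mathcal R|$ whether $Q_k(\mathcal R)$ is integral for every integer $k$.*

We also obtain stronger conclusions than integrality. Let $\rho=\max\{x(E): x\ge0,\ x(R)\le1\ \forall R\in\mathcal R\}$ be the fractional packing number.

**Corollary 5.** *Suppose that* (D1)–(D3) *hold, and let $k$ be an integer.*

1. *For every positive integer $m$, each integer vector in $mQ_k$ is a sum of $m$ integer points of $Q_k$.*
2. *If $0\le k<\rho$, then the system (6) is totally dual integral.*

In particular, under these conditions (1)–(5) is totally dual integral for integers $p$ with $|V|-\rho<p\le |V|$. For those values of $p$ this strengthens Theorem 1 even when $\mathcal F=\emptyset$.

**Sketch of the proof.** The main task is to show that a vector $z$ that satisfies the clique inequalities, and for which $z(E)$ is an integer, lies in the stable set polytope. By (D1), the structure theorem of Chudnovsky and Seymour applies to $\Gamma$. If $\Gamma$ has a circular representation, a periodic coloring decomposes $z$. Otherwise it suffices to rule out a minimal violated rank inequality $x(U)\le r$. We find $2r+1$ cliques that cover $U$ twice and, using (D2), cover all remaining nodes once. This gives $z(U)+z(E)\le 2r+1$, which forces $z(U)\le r$ when $z(E)$ is an integer. $\square$

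Section 2 collects known results and studies $Q_2$. Sections 3 and 4 treat the two cases above, and Section 5 proves Theorem 3 and Corollary 5. Section 6 recovers the sufficiency part of Theorem 1. Section 7 proves Theorem 4, and Section 8 contains some remarks.

## 2. Preliminaries

We write $\chi^U$ for the incidence vector of $U\subseteq E$, and $\alpha(U)$ for the largest size of a stable set contained in $U$. The convex hull of the incidence vectors of stable sets is $\mathrm{STAB}(\Gamma)$. The set of all $x\ge0$ with $x(K)\le1$ for every clique $K$ is $\mathrm{QSTAB}(\Gamma)$.

A graph is *quasi-line* if the neighborhood of each node is a union of two cliques. Condition (D1) says that the complement of each neighborhood has no induced odd cycle. So (D1) holds exactly when $\Gamma$ is quasi-line.

Besides König's matching theorem, we use the following facts.

- **(K1)** The nodes of a perfect graph can be covered by as many cliques as its stability number, and for such a graph $\mathrm{STAB}=\mathrm{QSTAB}$ [13, 14].
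- **(K2)** A claw-free graph is perfect if and only if it has no odd hole and no odd antihole [15].
- **(K3)** If each node of a connected multigraph $H$ is missed by some maximum matching, then a maximum matching has $(|V(H)|-1)/2$ edges (Gallai; see [16]).
- **(K4)** A directed graph carries a nonnegative flow with net inflow $d(v)$ at each node $v$ if and only if $d$ sums to zero and $d(T)\ge0$ for every node set $T$ that no arc leaves (Gale; see [16]). We call such sets $T$ *closed*.

**Definition 6.** A graph is a *fuzzy circular interval graph* if there are a map $\phi$ from its nodes to a circle and a finite family $\mathcal J$ of closed intervals of the circle with the following properties.

- Each interval has two distinct ends, none contains another, and no point is an end of two intervals.
- The images of adjacent nodes lie in a common interval.
- Two distinct nodes with images in $J\in\mathcal J$ are adjacent, except possibly when their images are the two ends of $J$.

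We assume that every image lies in some interval, since an isolated node can be given a short interval of its own. *Fuzzy linear interval graphs* are defined in the same way on a line.

**Definition 7.** A *strip* $(L,a,b)$ is a fuzzy linear interval graph $L$ with two distinguished nodes $a$ and $b$, its *terminals*, such that $\phi(a)<\phi(v)<\phi(b)$ for all $v$ in $S=V(L)\setminus\{a,b\}$. The *end cliques* $X$ and $Y$ are the sets of neighbors of $a$ and of $b$ in $S$.

Take node-disjoint strips and partition the set of all their terminals into classes, called *hubs*. For a hub $h$, let $K_h$ be the union of the end cliques of its terminals. The *composition* is obtained from the disjoint union of the graphs $L[S]$ by making each $K_h$ a clique.

The set $X$ is indeed a clique of $L$. Among the intervals containing $\phi(a)$, the one reaching furthest right contains $\phi(X)$, and its left end is not in $\phi(X)$. The same holds for $Y$. Our description of compositions by hubs follows [19].

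**Theorem 8** (Chudnovsky and Seymour [17, 18]; see also [11]). *Let $\Gamma$ be a connected quasi-line graph that is not a fuzzy circular interval graph. Then $\Gamma$ is a composition of strips, and*

$$\mathrm{STAB}(\Gamma)=\{x\ge0: x(U)\le\alpha(U)\ \ \forall U\subseteq E\}.$$

The next lemma is the intersection property for claw-free graphs [9]. We recall the usual exchange argument.

**Lemma 9.** *If $\Gamma$ is claw-free, $z\in\mathrm{STAB}(\Gamma)$ and $z(E)=k$ is an integer, then $z$ is a convex combination of incidence vectors of stable sets of size $k$.*

**Proof.** Among the convex combinations $z=\sum_I\lambda_I\chi^I$ over stable sets $I$, choose one minimizing $\sum_I\lambda_I|I|^2$. If it uses a set of size other than $k$, it uses sets $I$ and $I'$ with $|I|>k>|I'|$. The graph $\Gamma[I\triangle I']$ is bipartite with maximum degree at most two. So it has a path component $P$ with one more node in $I$ than in $I'$. Moving a small weight from $I$ and $I'$ to the stable sets $I\triangle P$ and $I'\triangle P$ preserves $z$ and contradicts the minimality. $\square$

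**Lemma 10.** *If* (D3) *holds, then $Q_k\subseteq\mathrm{QSTAB}(\Gamma)$ for every integer $k$.*

**Proof.** This is clear for $k\le1$. Let $k\ge2$, and suppose that $z\in Q_k$ has $z(K)>1$ for a clique $K$. Decrease coordinates of $z$, first those outside $K$, until the sum is $2$. The resulting point $z'\in Q_2$ has $z'(K)=\min\{z(K),2\}>1$, a contradiction. $\square$

For a row $R$, let $\Phi_R=\{x\in Q_2:x(R)=1\}$. Let $D_R$ be the graph $B(R)$ with its edges directed away from $R$. Let $\mathcal C_R$ be the cone generated by the vectors $\chi^{\{u,v\}}$ for the arcs $(u,v)$ of $D_R$, and put

$$g_T(x)=x(T\setminus R)-x(T\cap R)\qquad(T\subseteq E).$$

By (K4), $x\in\mathcal C_R$ if and only if $g_E(x)=0$ and $g_T(x)\ge0$ for every closed set $T$ of $D_R$.

**Observation 11.** *$Q_2$ is integral if and only if $\Phi_R\subseteq\mathcal C_R$ for every row $R$.*

Indeed, the generators of $\mathcal C_R$ are exactly the integer points of $\Phi_R$, so the inclusion says that the face $\Phi_R$ is integral. Moreover, every extreme point of $Q_2$ lies in some $\Phi_R$. Otherwise it would be an extreme point $2\chi^{\{v\}}$ of the simplex $\{x\ge0:x(E)=2\}$, and would violate a row.

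**Lemma 12.** *$Q_2$ is integral if and only if* (D1) *and* (D3) *hold.*

**Proof.** Let $Q_2$ be integral. Then (D3) is immediate. If (D1) fails, some node $v$ is adjacent to all nodes of a set $C$ that induces the complement of a cycle of length $2t+1$, with $t\ge1$. Cliques in $C\cup\{v\}$ have at most $t+1$ nodes, so $\frac1{t+1}\chi^{C\cup\{v\}}\in Q_2$. No stable pair in $C\cup\{v\}$ contains $v$, so this point is not a convex combination of integer points.

Conversely, assume (D1) and (D3). Let $x\in\Phi_R$, so that $g_E(x)=0$, and let $T$ be closed in $D_R$. We show that $g_T(x)\ge0$, and may assume that $S=T\cap R$ is nonempty. Let $W$ be the set of nodes adjacent to all nodes of $S$, and let $N=E\setminus(S\cup W)$. Since $R$ is a clique and $T$ is closed, $N\subseteq T\setminus R$.

By (D1), $W$ splits into two cliques, and each forms a clique with $S$. Hence (D3) gives

$$2x(S)+x(W)\le2=x(S)+x(W)+x(N).$$

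Thus $g_T(x)\ge x(N)-x(S)\ge0$, and Observation 11 applies. $\square$

**Lemma 13.** *If* (D1) *holds and $\alpha(E)\ge3$, then* (D3) *and* (D3′) *are equivalent.*

**Proof.** Let $Q^*=\{x\in\mathrm{QSTAB}(\Gamma):x(E)=2\}$. Condition (D3) says that $Q_2=Q^*$. Lemma 12, applied to the family of all cliques, shows that $Q^*$ is integral. Its dimension is $|E|-1$, because $\mathrm{QSTAB}(\Gamma)$ is full-dimensional and has points strictly on both sides of the hyperplane $x(E)=2$.

For a clique $K$, the extreme points of $Q^*$ with $x(K)=1$ are the incidence vectors of the edges of $B(K)$. Their linear rank is $|E|$ minus the number of components of $B(K)$. So $K$ defines a facet exactly when it is essential. It follows that (D3′) implies (D3).

Now let $Q_2=Q^*$, and let $K$ be essential. Its facet is defined by an inequality of (6). This is not a nonnegativity constraint, since $B(K)$ has no isolated node. Hence $B(R)=B(K)$ for some row $R$. A connected bipartite graph has only one bipartition, so $R=K$ or $R=E\setminus K$. The latter would give $\alpha(E)\le2$. $\square$

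## 3. Graphs with a circular representation

This section proves the first of two special cases.

**Theorem 14.** *If $\Gamma$ is a fuzzy circular interval graph, then every rational $z\in\mathrm{QSTAB}(\Gamma)$ with $z(E)$ an integer belongs to $\mathrm{STAB}(\Gamma)$.*

Without fuzzy adjacencies this follows from [10, 11]. For the version we need, we combine the periodic coloring of Orlin, Bonuccelli and Bovet [20] with the standard matching argument for pairs of cliques, as in [21].

**Lemma 15.** *Consider a graph with $n$ nodes whose cliques have at most $m$ nodes. It is $m$-colorable if it is a fuzzy linear interval graph, or if it is a fuzzy circular interval graph and $m$ divides $n$.*

**Proof.** List the nodes in the order of their images and give them the colors $1,\dots,m,1,\dots,m,\dots$ in turn. In the circular case the pattern closes up, since $m$ divides $n$. It remains to choose the order among nodes with the same image.

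Fix $J\in\mathcal J$. Let $Z'$, $Z$ and $Z''$ be the sets of nodes mapped to its first end, its interior and its last end. Together they form a segment of the list, whose length we write as $m+\mu$. If $\mu\le0$, their colors are distinct.

Let $\mu>0$. Both $Z'\cup Z$ and $Z\cup Z''$ are cliques, so $\mu\le |Z'|$ and $\mu\le|Z''|\le m$. The pairs of equal color in the segment are therefore those in positions $i$ and $m+i$, for $1\le i\le\mu$. They pair the first $\mu$ nodes of $Z'$ with the last $\mu$ nodes of $Z''$.

A clique in $Z'\cup Z''$ has at most $m-|Z|$ nodes. By König's theorem, the nonadjacent pairs between $Z'$ and $Z''$ contain a matching of size

$$|Z'|+|Z''|-(m-|Z|)=\mu.$$

Order $Z'$ and $Z''$ so that the pairs of equal color are those of this matching. No point is an end of two intervals, so the choices for different intervals do not interfere. Every edge lies within an interval, and hence the coloring is proper. $\square$

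Since the class of fuzzy linear interval graphs is closed under taking induced subgraphs, we obtain the following.

**Observation 16.** *Fuzzy linear interval graphs are perfect.*

**Proof of Theorem 14.** Choose a positive integer $m$ such that $mz$ is integer. Replace each node $v$ by a clique of $mz(v)$ copies with image $\phi(v)$. Copies of different nodes are adjacent exactly when the originals are. The result is a fuzzy circular interval graph with $mz(E)$ nodes and no clique larger than $m$. The color classes from Lemma 15 give $m$ stable sets of $\Gamma$ whose incidence vectors sum to $mz$. $\square$

## 4. Graphs with no circular representation

The second special case is where (D2) enters.

**Theorem 17.** *Let $\Gamma$ be connected, satisfy* (D1) *and* (D2)*, and not be a fuzzy circular interval graph. Then every $z\in\mathrm{QSTAB}(\Gamma)$ with $z(E)$ an integer belongs to $\mathrm{STAB}(\Gamma)$.*

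By Theorem 8, $\Gamma$ is a composition of strips. We shall replace strips by short paths in a matching problem, an idea that comes from [17]; see also [22]. What we add is a choice of cliques that also covers the nodes outside the support of a rank inequality.

### 4.1. Covering a strip

Let $(L,a,b)$ be a strip. Take $\varepsilon>0$ smaller than the distance between any two distinct points among the images and the interval ends. For $v\in S$, put $v^*=\phi(v)+\varepsilon$ if $\phi(v)$ is the right end of an interval, and $v^*=\phi(v)-\varepsilon$ otherwise. Then $v^*$ is not an image, and $\phi(a)<v^*<\phi(b)$.

The *span* of a nonempty clique $K$ of $L$ is the segment $[\min\phi(K),\max\phi(K)]$. Define

$$\overline K=K\cup\{v\in S: v^*\text{ lies in the span of }K\}.$$

**Lemma 18.** *The set $\overline K$ is a clique of $L$. In particular, $\overline{X\cup\{a\}}=X\cup\{a\}$ and $\overline{Y\cup\{b\}}=Y\cup\{b\}$.*

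**Proof.** If the span is a single point, then $\overline K=K$. Otherwise it lies in some $J\in\mathcal J$, since its ends are images of adjacent nodes. By the definition of $v^*$, if $v^*\in J$ then $\phi(v)$ is in the interior of $J$. Such a node $v$ is adjacent to every other node with image in $J$. The last assertion holds because $X$ and $Y$ contain all neighbors of $a$ and $b$ in $S$. $\square$

**Lemma 19.** *We may assume that the end cliques of the terminals in any one hub are pairwise disjoint.*

**Proof.** This can fail only if both terminals of a strip are in the same hub $h$ and $X\cap Y\ne\emptyset$. Then the spans of $X\cup\{a\}$ and $Y\cup\{b\}$ cover $[\phi(a),\phi(b)]$. By Lemma 18, $S=X\cup Y\subseteq K_h$. Replace the strip by one with $X=S$ and $Y=\emptyset$. This does not change $\Gamma$. $\square$

For $T\subseteq S$ and $i,j\in\{0,1\}$, let $f_{ij}$ be the largest size of a stable set $I\subseteq T$ of $L$ with $|I\cap X|\le i$ and $|I\cap Y|\le j$. Put $q=f_{00}$. We say that

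- $T$ has *type 1* if $f_{10}=f_{01}=q$ and $f_{11}=q+1$;
- $T$ has *type 2* if $f_{10}=f_{01}=f_{11}=q+1$.

**Lemma 20.** *Let $T$ have type 1 or type 2, and let $c=2q$ or $c=2q+1$, respectively. There are cliques $K_1,\dots,K_c$ of $L[S]$, not necessarily distinct, such that*

$$\chi^X+\chi^Y+\sum_{\ell=1}^c\chi^{K_\ell}\ \ge\ \chi^S+\chi^T. \tag{7}$$

**Proof.** We use Observation 16 and (K1). For type 1, cover $T\setminus X$ by $q$ cliques and $T\setminus Y$ by $q$ cliques. For type 2, cover $T$ by $q+1$ cliques and $T\setminus(X\cup Y)$ by $q$ cliques. In both cases we get nonempty cliques $K'_1,\dots,K'_c\subseteq T$ which, together with $X$ and $Y$, cover each node of $T$ at least twice. Put $K_\ell=\overline{K'_\ell}$. It remains to show that every node of $S$ is covered.

Suppose that $v\in S$ lies in none of $X,Y,K_1,\dots,K_c$. Then each $K'_\ell$ is mapped entirely to one side of $v^*$. By Lemma 18, $X$ is mapped to the left of $v^*$ and $Y$ to the right. Let $c'$ of the cliques $K'_\ell$ be on the left and $c''=c-c'$ on the right. Counting a stable subset of $T$ against the double cover, separately on each side, gives

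$$f_{ij}\le\left\lfloor\frac{c'+i}2\right\rfloor+\left\lfloor\frac{c''+j}2\right\rfloor .$$

Choose $i$ and $j$ so that $c'+i$ and $c''+j$ are odd. Then $f_{ij}\le(c+i+j-2)/2$. For type 1 we have $i=j$, and we obtain $f_{ii}\le q+i-1$. For type 2 we have $i+j=1$, and we obtain $f_{ij}\le q$. Each contradicts the definition of the type. $\square$

### 4.2. A minimal violated inequality

Suppose that $z\in\mathrm{QSTAB}(\Gamma)\setminus\mathrm{STAB}(\Gamma)$. By Theorem 8 there is a set $U$ with $z(U)>\alpha(U)$. Choose $U$ minimal under inclusion, and put $r=\alpha(U)$. An *optimal set* is a stable subset of $U$ of size $r$.

**Lemma 21.** *The graph $\Gamma[U]$ is connected and not perfect. Every clique of $\Gamma$ is disjoint from some optimal set.*

**Proof.** Connectivity follows from the minimality of $U$. If $\Gamma[U]$ were perfect, then $r$ cliques would cover $U$ and give $z(U)\le r$. If a clique $K$ meets $U$, minimality gives

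$$r<z(U)\le1+z(U\setminus K)\le 1+\alpha(U\setminus K),$$

so $\alpha(U\setminus K)=r$. $\square$

A strip is *active* if $T=U\cap S$ is nonempty. For an active strip, the numbers $f_{ij}$ and $q$ and the type refer to this set $T$.

**Lemma 22.** *Every active strip has type 1 or type 2, and some optimal set has exactly $q$ nodes in it.*

**Proof.** Cover $T$ by $f_{11}$ cliques of $L$, and take an optimal set $I$ that avoids one of them. Then $|I\cap S|<f_{11}$. Also $|I\cap S|\ge f_{00}$, since otherwise we could replace $I\cap S$ by a larger stable subset of $T\setminus(X\cup Y)$. Thus

$$f_{00}\le|I\cap S|<f_{11}. \tag{8}$$

Next let $h$ be the hub of $a$. Take an optimal set $I'$ that avoids $K_h$, put $j=|I'\cap Y|$, and let $I''$ attain $f_{1j}$. We claim that $(I'\setminus S)\cup I''$ is stable in $\Gamma$. The set $I'\setminus S$ avoids $K_h$. The set $I''$ can meet $Y$ only if $j=1$; in that case the hub of $b$ differs from $h$, and $I'\setminus S$ avoids its clique too. This proves the claim, and hence $f_{1j}\le|I'\cap S|\le f_{0j}$.

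Together with the symmetric argument for $b$, this gives

$$(f_{10}=f_{00}\ \text{ or }\ f_{11}=f_{01})\qquad\text{and}\qquad(f_{01}=f_{00}\ \text{ or }\ f_{11}=f_{10}).$$

Raising one index raises $f_{ij}$ by $0$ or $1$. So the first condition and (8) give $f_{11}=f_{00}+1$. The two conditions together then exclude $f_{10}\ne f_{01}$. The last assertion follows from (8). $\square$

Define a multigraph $H$, possibly with loops, as follows. Start with one node for each hub that contains a terminal of an active strip. For each active strip of type 1, join the hubs of its terminals by an edge. For each active strip of type 2, join them by two edges through a new *middle* node. Let $\sigma$ be the sum of the numbers $q$ over all active strips.

**Lemma 23.** $|V(H)|+2\sigma=2r+1$.

**Proof.** Let $N$ be a matching of $H$. In each active strip choose a stable set as follows.

- If $N$ uses no edge of the strip, choose a set attaining $f_{00}$.
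- If $N$ uses the edge of a strip of type 1, choose a set attaining $f_{11}$.
- If $N$ uses the edge on the side of $a$ (respectively $b$) of a strip of type 2, choose a set attaining $f_{10}$ (respectively $f_{01}$).

Each $K_h$ contains at most one chosen node. So the union is a stable subset of $U$ of size $\sigma+|N|$, and $|N|\le r-\sigma$.

Conversely, let $I$ be an optimal set. At least $r-\sigma$ active strips have $|I\cap S|=q+1$. If such a strip has type 1, then $I$ meets both of its end cliques, and we select its edge. If it has type 2, then $I$ meets at least one end clique, and we select the edge on one such side. By Lemma 19, $I$ meets at most one of the end cliques at each hub. Hence no selected edge is a loop, and the selected edges form a matching. It is a maximum matching, of size $r-\sigma$.

This matching misses a hub $h$ if $I$ avoids $K_h$. It misses the middle node of a strip if $|I\cap S|=q$. By Lemmas 21 and 22, each node of $H$ is therefore missed by some maximum matching. Since $\Gamma[U]$ is connected, so is $H$. Now (K3) gives $r-\sigma=(|V(H)|-1)/2$. $\square$

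### 4.3. The proof of Theorem 17

Suppose that the theorem fails for $z$, and keep the notation of Section 4.2. Form a list $\mathcal K$ consisting of the cliques $K_h$ for the hubs $h\in V(H)$ and the cliques of Lemma 20 for each active strip. By Lemma 23, the list has $|V(H)|+2\sigma=2r+1$ members. We claim that

$$\sum_{K\in\mathcal K}\chi^K\ \ge\ \chi^E+\chi^U. \tag{9}$$

On the nodes of active strips this follows from (7) and Lemma 19. Let $v$ be any other node, so that $v\notin U$. By Lemma 21 and (K2), $\Gamma[U]$ contains an odd hole or an odd antihole. By (D2), $v$ has a neighbor $u\in U$. The nodes $u$ and $v$ lie in different strips, so both belong to some $K_h$. Since the strip of $u$ is active, $h\in V(H)$. This proves (9).

Summing the clique inequalities over $\mathcal K$ gives $z(E)+z(U)\le2r+1$. On the other hand, $z(E)\ge z(U)>r$ and $z(E)$ is an integer. Hence $z(E)\ge r+1$ and $z(E)+z(U)>2r+1$, a contradiction. $\square$

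## 5. Proof of Theorem 3

**Necessity.** Conditions (D1) and (D3) follow from Lemma 12. Suppose that $C$ is the node set of an odd hole or odd antihole, and that $v\notin C$ has no neighbor in $C$. Let $r$ and $\omega$ be the stability number and the clique number of $\Gamma[C]$, so that $|C|=r\omega+1$. The point

$$z=\frac1\omega\chi^C+\Bigl(1-\frac1\omega\Bigr)\chi^{\{v\}}$$

satisfies all clique inequalities and has $z(E)=r+1$. Thus $z\in Q_{r+1}$. But $z(C)>r$, whereas every integer point satisfies $x(C)\le r$. So $Q_{r+1}$ is not integral.

**Sufficiency.** Let $z$ be an extreme point of $Q_k$. It is rational, and $z\in\mathrm{QSTAB}(\Gamma)$ by Lemma 10. If $\Gamma$ is connected, then $z\in\mathrm{STAB}(\Gamma)$ by Theorem 14 or Theorem 17. If $\Gamma$ is disconnected, then (D2) excludes all odd holes and odd antiholes, and $z\in\mathrm{STAB}(\Gamma)$ by (K2) and (K1). By Lemma 9, $z$ is a convex combination of integer points of $Q_k$. Hence $z$ is integer.

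The statement about (D3′) follows from Lemma 13. $\square$

The corollary follows by descent arguments of the kind familiar from perfect graph theory [13, 16].

**Proof of Corollary 5.** Write the inequalities of (6) as $a_ix\le b_i$, with slacks $s_i(x)=b_i-a_ix$. At an integer point of $Q_k$, every slack is $0$ or $1$.

(1) Let $u\in mQ_k$ be integer, with $m\ge2$. Let $x$ be an integer point of the smallest face of $Q_k$ that contains $u/m$. The integers $mb_i-a_iu$ are nonnegative, and $s_i(x)=0$ whenever $mb_i-a_iu=0$. So $u-x\in(m-1)Q_k$, and we apply induction on $m$.

(2) For an integer vector $w$, let $\beta(w)=\max\{wx:x\in Q_k\}$. We must write $w=\lambda\mathbf 1+\sum_i\mu_ia_i$ with integers $\lambda$ and $\mu_i\ge0$ such that $\lambda k+\sum_i\mu_ib_i=\beta(w)$. For $k=0$, take $\lambda=\max_v w(v)$ and use only the nonnegativity constraints.

For $0<k<\rho$, fix a point $\bar z\in Q_k$ with all slacks positive. Take an optimal dual solution for $w$. If all its inequality multipliers vanish, then $w=\lambda\mathbf 1$ with $\lambda$ an integer, and we are done. Otherwise some slack $s_i$ vanishes at every optimal point.

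Put $w'=w-a_i$, so that $w'x=wx+s_i(x)-b_i$. At a nonoptimal integer point, $wx\le\beta(w)-1$ and $s_i(x)\le1$. Hence $\beta(w')=\beta(w)-b_i$, and it suffices to treat $w'$. This step decreases the nonnegative quantity $\beta(w)-w\bar z$ by at least $\min_j s_j(\bar z)>0$. So the process ends. $\square$

Total dual integrality passes from (6) to (1)–(5). Indeed, the elimination of $y$ changes the constraints and an integer objective only by integer multiples of the equations (2).

## 6. The case with no additional constraints

Let $\mathcal R=\mathcal R(G)$. Two arcs are then adjacent in $\Gamma$ when they have the same tail, or when the head of one is the tail of the other. We show that (C1) and (C2) imply (D1)–(D3). Thus Theorem 3 yields the sufficiency part of Theorem 1. The necessity part is shown by explicit points in [1, Section 5].

**Lemma 24.** *Every clique of $\Gamma$ lies in a row or is the arc set of a directed triangle.*

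**Proof.** Let $K$ be a clique, and let $K(u)$ be the set of its arcs with tail $u$. For distinct tails $u$ and $v$ of arcs of $K$, we have $K(u)=\{(u,v)\}$ or $K(v)=\{(v,u)\}$. Each tail accounts in this way for at most one pair, so there are at most three tails. With at most two tails, $K$ lies in a row. With three, it is a directed triangle. $\square$

**Lemma 25.** *If $G$ has no directed triangle, then $\Gamma$ has no odd antihole with seven or more nodes.*

**Proof.** Suppose that $F$ induces one. If three arcs have a common tail, then any further arc adjacent to two of them is adjacent to the third. On the other hand, for any three pairwise nonconsecutive nodes of a cycle of length at least seven, some node of the cycle is next to exactly one of them. Applied to the complement of $\Gamma[F]$, this shows that no three arcs of $F$ share a tail.

By Lemma 24, all arcs of a clique except at most one share a tail. So cliques in $F$ have at most three nodes, and $|F|=7$. Moreover, each of the seven triangles of $\Gamma[F]$ contains a pair of arcs with a common tail. There are at most three such pairs, and each lies in at most two triangles, a contradiction. $\square$

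**Lemma 26.** *If $F$ induces an odd hole of $\Gamma$, then the tails of the arcs in $F$ are the nodes of a $g$-odd $Y$-cycle.*

**Proof.** Each tail belongs to one arc of $F$ or to two consecutive arcs of the hole. In the second case no arc of $F$ enters it, since a hole has no triangle. For any two consecutive arcs with different tails, one of the two joins those tails; select such an arc. The selected arcs form a simple cycle $C$ through all the tails, of which there are at least three.

The nodes of $\dot C$ are exactly those that are the tail of two arcs of $F$. So $|F|=2|\dot C|+|\tilde C|+|\hat C|$, and $C$ is $g$-odd. Each node of $\hat C$ is the tail of an arc of $F$, and no arc of $F$ enters a node of $\dot C$. Hence $C$ is a $Y$-cycle. $\square$

Now assume (C1) and (C2). The neighbors of an arc $(t,w)$ lie in $\delta^+(t)\cup\delta^-(t)\cup\delta^+(w)$. If $|\delta^-(t)|\le1$, they are covered by the cliques $\delta^+(t)\cup\delta^-(t)$ and $\delta^+(w)$. Otherwise $\delta^-(t)=\{(u_1,t),(u_2,t)\}$, and by (C1) we may assume that $w$ is a sink or $w=u_2$. They are then covered by the cliques $\{(u_1,t)\}\cup\delta^+(t)$ and $\{(u_2,t)\}\cup\delta^+(w)$. So (D1) holds. For (D2) and (D3) we distinguish two cases.

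**Case 1.** *$G$ has no directed triangle.* Lemma 24 gives (D3). If (D2) fails, then by Lemma 25 there are an odd hole $F$ and a further arc adjacent to none of its arcs. Neither endnode of this arc is the tail of an arc of $F$. By Lemma 26, this contradicts (C2).

**Case 2.** *$G$ has a directed triangle.* Let $C$ be any such triangle. By (C1), no arc enters $V(C)$ from outside. By (C2), every arc therefore has its tail in $V(C)$. Summing the rows $\{(u,v)\}\cup\delta^+(v)$ over the arcs $(u,v)$ of $C$ gives $x(A(C))+x(A)\le3$. Hence $x(A(C))\le1$ on $Q_2$, and Lemma 24 gives (D3).

The nonneighbors of any arc lie in two of the three cliques $\delta^+(v)$, $v\in V(C)$. No odd hole or odd antihole is covered by two cliques, so (D2) holds.

## 7. Recognizing the systems defined in Theorem 3

We now prove Theorem 4. By Lemma 12, we must test (D2) and the integrality of $Q_2$. Once the latter is established, $\Gamma$ is claw-free. By (K2), condition (D2) then says that the nonneighbors of each node induce a perfect graph. The algorithm of Chvátal and Sbihi [23] checks this in polynomial time.

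By Observation 11, it remains to test whether $\Phi_R\subseteq\mathcal C_R$ for a given row $R$. Below, connectivity in $D_R$ ignores the directions of the arcs.

Let $N$ be a component of $D_R$. A closed set $T$ with $\emptyset\ne T\subsetneq N$ is *basic* if both $T$ and $N\setminus T$ are connected. For a nonempty connected closed set $T\subseteq N$, put

$$\mathcal B(T)=\{N\setminus Z: Z\text{ is a component of }D_R[N\setminus T]\}.$$

Every member of $\mathcal B(T)$ is basic. Indeed, no arc enters $Z$, and each other component of $D_R[N\setminus T]$ is joined to $T$.

**Lemma 27.** *The cone $\mathcal C_R$ is defined by the equations $g_N=0$ for the components $N$ and the inequalities $g_T\ge0$ for the basic sets $T$. If $\Phi_R\subseteq\mathcal C_R$, there are at most $|E|+|\mathcal R|$ basic sets in all.*

**Proof.** The constraints hold for the generators of $\mathcal C_R$. Every closed set is a disjoint union of connected closed sets. For a nonempty connected closed set $T\subseteq N$,

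$$g_T=\sum_{T'\in\mathcal B(T)}g_{T'}-(|\mathcal B(T)|-1)\,g_N .$$

The first assertion now follows from (K4).

For a basic set $T$, the generators with $g_T=0$ correspond to the arcs that do not enter $T$. They form a bipartite graph with one more component than $D_R$, so their rank is $\dim\mathcal C_R-1$. Thus $T$ defines a facet. The arcs entering $T$ determine $T$, so distinct basic sets define distinct facets.

If $\Phi_R\subseteq\mathcal C_R$, then

$$\mathcal C_R=\{x\ge0: 2x(R)=x(E),\ \ 2x(R')\le x(E)\ \ \forall R'\in\mathcal R\}.$$

This cone has at most $|E|+|\mathcal R|$ facets. $\square$

**Lemma 28.** *For $v\in N$, let $T_v$ be the set of nodes reachable from $v$ by directed paths, including $v$. Let $\mathcal L$ be the smallest family that contains $\mathcal B(T_v)$ for all $v\in N$, and contains $\mathcal B(T'\cup T'')$ whenever $T',T''\in\mathcal L$ intersect. Then $\mathcal L$ is the family of all basic subsets of $N$.*

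**Proof.** The operation $\mathcal B$ is applied only to connected closed sets, so all members of $\mathcal L$ are basic.

Let $T\subseteq N$ be basic, and let $T_0\subseteq T$ be nonempty, connected and closed. The connected set $N\setminus T$ lies in one component of $D_R[N\setminus T_0]$. So some member of $\mathcal B(T_0)$ contains $T_0$ and is contained in $T$.

Taking $T_0=T_v$ for $v\in T$ shows that the members of $\mathcal L$ contained in $T$ cover $T$. Taking for $T_0$ the union of two intersecting such members shows that the maximal ones are pairwise disjoint. No arc joins two disjoint closed sets, and $T$ is connected. Hence there is only one maximal member, and it is $T$. $\square$

Generate the basic sets of all components by the rules of Lemma 28, and reject as soon as more than $|E|+|\mathcal R|$ have appeared. This takes polynomial time. If the generation ends without rejection, check by linear programming that each constraint of Lemma 27 holds on $\Phi_R$. Doing so for every row decides whether $Q_2$ is integral. This proves Theorem 4. $\square$

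## 8. Concluding remarks

Theorem 3 gives one criterion that covers the $p$-median systems of Theorem 1, the clique systems of claw-free perfect graphs, and the circular ones systems. It also covers systems in none of these classes.

For example, take as rows the maximal cliques of the line graph of $K_6$. This graph is quasi-line, and the nonneighbors of any node induce the perfect graph $K_{2,2,2}$. So all polytopes $Q_k$ are integral. The graph has an odd hole, so it is not perfect. It has an induced four-cycle and a node with no neighbor on that cycle, which is impossible for a circular ones system. Finally, it is not the conflict graph of any $\mathcal R(G)$. Otherwise, by Lemma 24, three edges $01,02,03$ of a star would correspond to arcs with a common tail, yet the edge $12$ is adjacent to exactly two of them.

Our results concern integrality for all values of $k$ at once. They do not cover models in which some packing constraints are required to hold with equality, such as the bipartite model of [1, Section 6]. We make no claim about total dual integrality at $k=\rho$.
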